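\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{design}{Design Condition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\plo}{\underline{p}^c}
\newcommand{\pup}{\overline{p}^c}
\newcommand{\db}{\overline{d}}

\title{On-off loads in primary frequency regulation: short proofs of
near-optimality and of corrected convergence theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hysteretic on-off loads can help to regulate the frequency of a power
network, provided that their switching dies out. For a linear network
model, Kasis, Monshizadeh and Lestas gave two threshold designs, stated
that both lead to convergence, and showed that the equilibria of the
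second are $\epsilon$-optimal when the droop gains are the inverse
generation cost coefficients. We give elementary proofs. The optimality
theorem follows in full, with the same $\epsilon$, by completing a
square. Convergence follows because every hysteresis cycle uses up a
fixed amount of a finite energy budget. The argument needs no invariance
principle or dwell-time result, and it yields finitely many switches and
exponential convergence to a single equilibrium. Our convergence theorems
carry two restrictions, and we show that the original statements are false
without them. First, a load whose lower power threshold equals the power
command exactly must follow plain hysteresis, as the original paper says
informally. Second, for the optimizing design, the power command must avoid
an explicit set of intervals, which a small change of thresholds removes.
\end{abstract}

\section{Introduction}

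\textbf{Motivation and literature review:}
Loads that respond to the local frequency can share the task of primary
frequency control with generators. When they vary continuously, the
network can be steered to an optimal power allocation \cite{zhao}. Loads
with only two states are harder to use. A single switching threshold can
cause chattering, which hysteresis removes \cite{secondary}. In primary
control, however, the steady state frequency depends on which loads are on,
so a hysteretic load may keep undoing the cause of its own switch.

Kasis, Monshizadeh and Lestas \cite{source} addressed this by letting the
aggregate demand select the mode of each load. Their main results are
convergence for an adapted hysteresis scheme \cite[Thm.~3]{source}, and
convergence and $\epsilon$-optimality for a second scheme that ranks the
loads by cost \cite[Thms.~4, 5]{source}. The convergence proof uses the
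well-posedness theory and an invariance principle for hybrid systems
\cite[Thm.~6.8, Cor.~8.7]{goebel}. It also requires completeness and
dwell-time results adapted from \cite{secondary}, the existence of
equilibria, and a description of a weakly invariant set. The optimality
proof passes to a convex relaxation, solves its subgradient KKT conditions,
and compares the solution with the equilibria case by case. We know of no
other proofs of these results. The closest later work is \cite{ktp}, which
treats the allocation problem for secondary control.

\textbf{Contribution:}
We replace both proofs by direct calculations, using no result of
\cite{source}, \cite{secondary} or \cite{goebel}.
\begin{itemize}
\item[1.] For convergence, we count switches. Given a solution, we measure
its energy relative to the rest point at which all loads that switch
forever are off. This energy eventually decreases, and each cycle of such a
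load dissipates a fixed amount, so no such load exists. What remains is a
linear differential equation. Completeness, absence of chattering and
existence of equilibria are consequences of the argument and need not be
proved beforehand.
\item[2.] For optimality, we find a price close to the equilibrium
frequency that separates the loads that are on from those that are off. One
identity then gives \cite[Thm.~5]{source}, with its original hypotheses and
constant.
\end{itemize}

The convergence theorems of \cite{source} cannot be proved exactly as
printed. The formal model there leaves a load free to switch off at will
when the power command equals its lower power threshold and its frequency
is low. This can sustain oscillations. We resolve the tie as described in
\cite[Remark~3]{source}, and then obtain \cite[Thm.~3]{source} for all
demands. With the same convention we obtain \cite[Thm.~4]{source} for all
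power commands outside an explicit set $\mathcal E$. At every point of
$\mathcal E$ that theorem fails for some admissible frequency thresholds.

The ingredients have known origins. The quadratic energy and the sign of
the load term in its derivative come from \cite{source,secondary}; see also
\cite{zhao}. Differentiating a cube, as we do to bound the dissipation per
cycle, is a device from proofs of variants of Barb\u{a}lat's lemma
\cite{tao,farkas}. Certifying a discrete allocation by a multiplier is
Everett's method \cite{everett}, and a separating price near the
equilibrium price serves as such a certificate in \cite[Prop.~1]{ktp}.

\textbf{Paper structure:}
Sections \ref{sec:model} and \ref{sec:hyst} set up the model and state a
convergence lemma. Sections \ref{sec:adapted} and \ref{sec:opt} treat the
two schemes. Section \ref{sec:counter} shows that the restrictions are
needed, and Section \ref{sec:concl} concludes. All proofs are in the
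Appendix.

\subsection{Notation}
A symbol without its bus or line index denotes the vector of all its
components, except that the common steady state frequency $\omega^*$ is a
scalar. An interval $(a,b)$ with $a\ge b$ is empty.

\section{Network model}\label{sec:model}

We use the model of \cite{source}. The buses $N=\{1,\dots,n\}$ and the
arbitrarily oriented lines $E$ form a connected graph with incidence matrix
$H\in\mathbb R^{n\times|E|}$. The line susceptances form a positive
diagonal matrix $B$. The angle differences, frequency deviations and
generation $x=(\eta,\omega,p^M)$ obey
\begin{subequations}\label{net}
\begin{align}
\dot\eta&=H^T\omega,\\
M_j\dot\omega_j&=-p^L_j+p^M_j-A_j\omega_j-\db_j\sigma_j-(HB\eta)_j,\\
\tau_j\dot p^M_j&=-p^M_j-\alpha_j\omega_j,
\end{align}
\end{subequations}
for $j\in N$. Here $M_j,A_j,\tau_j,\alpha_j,\db_j>0$, the demand $p^L_j$ is
constant, and $\sigma_j\in\{0,1\}$ is the state of the on-off load at bus
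$j$. The controllable and the frequency dependent demand are
$d^c_j=\db_j\sigma_j$ and $d^u_j=A_j\omega_j$. The power command is
$p^c=-\sum_jp^L_j$, and $\D=\sum_j(\alpha_j+A_j)$.

If $\sigma$ is held at $\sigma^*$, the rest points of \eqref{net} are given
by
\begin{equation}\label{rest}
\omega_j=\omega^*:=\frac{p^c-\db^T\sigma^*}{\D},\qquad
p^M_j=-\alpha_j\omega^*,
\end{equation}
and $(HB\eta)_j=-p^L_j-(\alpha_j+A_j)\omega^*-\db_j\sigma^*_j$. Such an
$\eta$ exists for every $\sigma^*$, since the right-hand sides sum to zero
and the graph is connected.

\section{Hysteresis on controllable loads}\label{sec:hyst}

\subsection{Hybrid system description}

Load $j$ has frequency thresholds $0<\omega^0_j<\omega^1_j$ and power
thresholds $\plo_j<\pup_j\le\infty$. Its switching conditions are
\begin{subequations}\label{rule}
\begin{align}
\text{off to on:}\quad&\omega_j\ge\omega^1_j\ \text{ or }\ p^c\ge\pup_j,
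\label{on}\\
\text{on to off:}\quad&\omega_j\le\omega^0_j\ \text{ and }\ p^c\le\plo_j.
\label{off}
\end{align}
\end{subequations}
The jump set $G$ consists of the states $(x,\sigma)$ in which some load
meets the condition for leaving its present state. A jump switches all such
loads and leaves $x$ unchanged. The flow set $F$ consists of the states in
which, for all $j$,
\begin{subequations}\label{flow}
\begin{align}
\sigma_j=0\ &\Rightarrow\ \omega_j\le\omega^1_j\ \text{ and }\
p^c\le\pup_j,\label{flow0}\\
\sigma_j=1\ &\Rightarrow\ \omega_j\ge\omega^0_j\ \text{ or }\
p^c\ge\plo_j.\label{flow1}
\end{align}
\end{subequations}
Both sets are closed, and together they cover the state space. This is the
system of \cite[Sec.~VI-C]{source}, and with all $\pup_j=\infty$ it is that
of \cite[Sec.~V-B]{source}.\footnote{In \cite{source}, the boundary part of
the jump set is written with ``for all $j$''. We read ``for some $j$'',
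since otherwise a solution could neither flow nor jump when a single load
crosses a threshold. Every complete solution under the former reading is
also a solution here.}

\begin{definition}
A \emph{solution} is a sequence of flow intervals, possibly of zero length,
separated by jumps from $G$, that cannot be extended. In the interior of
each interval, $\sigma$ is constant, \eqref{net} holds and
$(x,\sigma)\in F$. An \emph{equilibrium} is a state in $F$ at which the
right-hand side of \eqref{net} vanishes. A solution \emph{settles} if it has
finitely many jumps, exists for all $t\ge0$, and converges exponentially to
an equilibrium.
\end{definition}

Solutions and equilibria are thus those of \cite{source}. In particular,
jumps may a priori accumulate in finite time. A solution that settles is
bounded and converges to the set of equilibria, which is the conclusion of
\cite[Thms.~3, 4]{source}.

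According to \cite[Remark~3]{source}, a load with $p^c\le\plo_j$ follows
plain hysteresis, so that during flow
\begin{equation}\label{relay}
\sigma_j=1\ \Rightarrow\ \omega_j\ge\omega^0_j.
\end{equation}
Condition \eqref{flow1} guarantees this only for $p^c<\plo_j$, so we state
the remaining case explicitly.

\begin{assumption}\label{tie}
Every load with $p^c=\plo_j$ satisfies \eqref{relay} during flow.
\end{assumption}

The assumption is vacuous for all but at most $n$ values of $p^c$. It
always holds for the solution that jumps as soon as it reaches $G$.

\subsection{Analysis of solutions}

The next lemma reduces convergence to an inequality between thresholds.

\begin{lemma}\label{lem}
Consider a solution satisfying Assumption \ref{tie}, and let $R$ be the set
of loads that switch infinitely often. Put $\sigma^*_j=0$ for $j\in R$, let
$\sigma^*_j$ be the final value of $\sigma_j$ for $j\notin R$, and define
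$\omega^*$ by \eqref{rest}. If $\omega^*\le\omega^0_j$ for all $j\in R$,
then $R$ is empty and the solution settles.
\end{lemma}

The reference state $\sigma^*$ is read off the solution. We do not need to
know in advance that it belongs to an equilibrium.

\section{Stability of the adapted scheme}\label{sec:adapted}

The first design of \cite{source} has no upper power thresholds.

\begin{design}\label{dc1}
For all $j\in N$, $\pup_j=\infty$ and $\plo_j\le\D\omega^0_j$.
\end{design}

\begin{theorem}\label{thm1}
Under Design Condition \ref{dc1}, every solution satisfying Assumption
\ref{tie} settles, whatever its initial state.
\end{theorem}

This gives \cite[Thm.~3]{source}, with ties resolved as in
\cite[Remark~3]{source}. It also shows that equilibria exist and that these
solutions do not chatter.

\section{Optimal power allocation}\label{sec:opt}

\subsection{The allocation problem}

Let $c_j>0$ be the generation cost coefficients, let $c^d_j>0$ be the cost
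of having load $j$ on, and put $\gamma_j=c^d_j/\db_j$. The mixed-integer
problem of \cite{source} is
\begin{equation}\label{prob}
\begin{aligned}
\min\ &J=\sum_{j\in N}\Big(\frac{c_j}{2}(p^M_j)^2
+\frac{(d^u_j)^2}{2A_j}+\gamma_jd^c_j\Big)\\
\text{s.t. }&\sum_{j\in N}(d^c_j+d^u_j-p^M_j)=p^c,\quad
d^c_j\in\{0,\db_j\}.
\end{aligned}
\end{equation}
A feasible point is \emph{$\epsilon$-optimal} if its cost exceeds the
minimum by at most $\epsilon$.

\subsection{Controller design}

Number the buses so that $\gamma_1\le\dots\le\gamma_n$, and put
$S_k=\sum_{i<k}\db_i$ and $\delta=\min_j\db_j$. The second design of
\cite{source} is the following.

\begin{design}\label{dc2}
For all $k\in N$,
\[
\omega^0_k=\gamma_k,\quad \plo_k=\D\gamma_k+S_k,\quad
\plo_k<\pup_k<\plo_k+\delta.
\]
\end{design}

The thresholds $\omega^1_k>\omega^0_k$ are left free. Since
$\plo_{k+1}\ge\plo_k+\db_k$, the power thresholds interlace:
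\begin{equation}\label{inter}
\plo_1<\pup_1<\plo_2<\dots<\plo_n<\pup_n.
\end{equation}
The exceptional power commands are those in
\begin{equation}\label{exc}
\mathcal E=\bigcup_{k=1}^{n-1}\big(\D\omega^0_{k+1}+S_k,\ \pup_k\big).
\end{equation}
The $k$th interval lies within the band $(\plo_k,\pup_k)$. It is empty
exactly when $\pup_k-\plo_k\le\D(\gamma_{k+1}-\gamma_k)$.

\subsection{Stability and optimality}

\begin{theorem}\label{thm2}
Under Design Condition \ref{dc2}, if $p^c\notin\mathcal E$, then every
solution satisfying Assumption \ref{tie} settles, whatever its initial
state.
\end{theorem}

This is the corrected form of \cite[Thm.~4]{source}. The next result is
\cite[Thm.~5]{source}, which needs neither restriction.

\begin{theorem}\label{thm3}
Assume Design Condition \ref{dc2} and $\alpha_j=1/c_j$ for all $j$. Then,
for every $p^c$, the allocation $(p^M,d^c,d^u)$ at any equilibrium is
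$\epsilon$-optimal for \eqref{prob}, with
$\epsilon=\max_j\db_j^2/(2\D)$.
\end{theorem}

\begin{remark}\label{repair}
The set $\mathcal E$ can be removed at no cost in $\epsilon$. The proofs of
Theorems \ref{thm2} and \ref{thm3} use $\omega^0_k=\gamma_k$ only through
the facts that $\omega^0_k\ge\gamma_k$ and that $\omega^0_k$ is
nondecreasing in $k$. Keep the power thresholds and set
$\omega^0_k=\gamma_k+\max_i(\pup_i-\plo_i)/\D$, with any
$\omega^1_k>\omega^0_k$. Then both theorems remain valid and the set
\eqref{exc} is empty.
\end{remark}

\section{Persistent switching in the excluded cases}\label{sec:counter}

This section is not needed for the proofs of the theorems. It shows that
neither of their restrictions can be dropped.

\begin{proposition}\label{prop1}
For any network satisfying Design Condition \ref{dc2} and any
$p^c\in\mathcal E$, there are thresholds $\omega^1_j>\omega^0_j$ and a
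solution satisfying Assumption \ref{tie} that does not approach the set of
equilibria.
\end{proposition}

For example, take two buses with $\D=4$, $\db=(8,8)$, $\gamma=(1,1)$,
$\plo=(4,12)$, $\pup=(11,19)$, $\omega^1_2=2$ and $p^c=10$. If load 1
starts off and $\omega^1_1$ is large, it stays off. The frequency is then
drawn to $2.5>\omega^1_2$ while load 2 is off, and to $0.5<\omega^0_2$
while it is on. The inequality $\omega^*\le\omega^0_j$ used in the proof of
\cite[Thm.~4]{source} fails here for $j=2$ and $\sigma^*=(0,0)$.

\begin{proposition}\label{prop2}
Without Assumption \ref{tie}, a solution need not approach the set of
equilibria, under either design condition, even for a single bus (where
$\mathcal E$ is empty).
\end{proposition}

\section{Conclusion}\label{sec:concl}

We have derived the cost bound of \cite{source} from one quadratic
identity, and convergence from a count of hysteresis cycles. With ties
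resolved by plain hysteresis, the adapted scheme always settles. The
optimizing scheme does so for all admissible upper frequency thresholds
precisely when $p^c\notin\mathcal E$, and a shift of the lower frequency
thresholds removes this exception.

\section*{Appendix}

\emph{Proof of Lemma \ref{lem}:}
After discarding an initial part of the solution, we may assume that
$\sigma_j\equiv\sigma^*_j$ for all $j\notin R$. Every $j\in R$ switches off
at some time, so $p^c\le\plo_j<\pup_j$. Hence it satisfies \eqref{relay},
and it switches on only when $\omega_j\ge\omega^1_j$.

\textbf{Part (a): the total dissipation is finite.}
Let $(\tilde\eta,\tilde\omega,\tilde p)$ be the deviation of $x$ from a
rest point of \eqref{net} for $\sigma^*$, and put
\[
V=\frac12\tilde\eta^TB\tilde\eta+\frac12\sum_{j\in N}
\Big(M_j\tilde\omega_j^2+\frac{\tau_j}{\alpha_j}\tilde p_j^2\Big).
\]
Jumps do not change $V$. In its derivative along \eqref{net}, the terms
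$\pm\tilde\omega^THB\tilde\eta$ and $\pm\tilde\omega_j\tilde p_j$ cancel,
leaving
\begin{equation}\label{energy}
\dot V=-\sum_{j\in N}\Big(A_j\tilde\omega_j^2
+\frac{\tilde p_j^2}{\alpha_j}\Big)
-\sum_{j\in R}\db_j\sigma_j\tilde\omega_j.
\end{equation}
Each term of the last sum is nonnegative, since $\sigma_j=1$ implies
$\omega_j\ge\omega^0_j\ge\omega^*$. Thus $V$ is nonincreasing, and
$\tilde\omega$ and $\tilde p$ are square integrable over the lifetime of
the solution. Moreover $x$ is bounded, so \eqref{net} gives
$|\dot\omega_j|\le L$ for some constant $L$.

\textbf{Part (b): switching stops.}
Suppose that $j\in R$ switches off at time $s$ and next switches on at time
$t$. Then $\omega_j(s)\le\omega^0_j<\omega^1_j\le\omega_j(t)$, so
\begin{align*}
0&<(\omega^1_j-\omega^*)^3-(\omega^0_j-\omega^*)^3\\
&\le\tilde\omega_j(t)^3-\tilde\omega_j(s)^3
\le3L\int_s^t\tilde\omega_j(r)^2\,dr.
\end{align*}
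There are infinitely many such intervals and they do not overlap, which
contradicts Part (a). Hence $R$ is empty and $\sigma\equiv\sigma^*$.

\textbf{Part (c): convergence.}
Now $x$ solves an affine differential equation with constant coefficients.
The solution cannot end at a finite time, since from its final state it
could jump if that state is in $G$, and flow otherwise. Each component of
$(\tilde\omega,\tilde p)$ is a linear combination of functions
$t^me^{\mu t}$. As it is square integrable on a half-line, only exponents
with $\operatorname{Re}\mu<0$ occur. Thus $\tilde\omega$, $\tilde p$ and
$\dot\eta=H^T\tilde\omega$ decay exponentially, and $x$ converges
exponentially. Its limit is a rest point of \eqref{net}, and it is an
equilibrium because $F$ is closed.
\hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{thm1}:}
Use the notation of Lemma \ref{lem}. Any $j\in R$ switches off, so
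$\D\omega^*\le p^c\le\plo_j\le\D\omega^0_j$, and the lemma applies.
\hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{thm2}:}
Let $j\in R$, and let $k\le j$ be the first index with $\sigma^*_k=0$. Then
$\D\omega^*\le p^c-S_k$, so by Lemma \ref{lem} it suffices to show that
$p^c-S_k\le\D\omega^0_j$. If $k=j$, this follows from $p^c\le\plo_j$. If
$k<j$, note that $p^c<\pup_k$, as otherwise load $k$ would be permanently
on after the first jump. Since $p^c\notin\mathcal E$, we get
$p^c-S_k\le\D\omega^0_{k+1}\le\D\omega^0_j$.
\hfill$\blacksquare$

\medskip
\emph{Proof of Theorem \ref{thm3}:}
Fix an equilibrium, with frequency $\omega^*$. Its allocation is feasible
by \eqref{rest}. Let $k$ be the first load that is off, with $k=n+1$ if
there is none. Put $\gamma_0=-\infty$, $\gamma_{n+1}=\infty$ and
$\Delta=\max_j\db_j/\D$.

\textbf{Part (a): a separating price.}
If $k\le n$, then \eqref{flow0} gives
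\begin{equation}\label{first}
p^c\le\pup_k<\D\gamma_k+S_k+\delta.
\end{equation}
If some load $j>k$ were on, we would have $p^c<\plo_j$ by \eqref{inter},
and $\D\omega^*\le p^c-S_k-\db_j<\D\gamma_k\le\D\omega^0_j$. This
contradicts \eqref{flow1}. So exactly the loads $j<k$ are on, and
$\D\omega^*=p^c-S_k$.

By \eqref{first}, $\omega^*\le\gamma_k+\Delta$. If $k>1$, then
\eqref{flow1} for load $k-1$ gives $\omega^*\ge\gamma_{k-1}$ or
$p^c\ge\D\gamma_{k-1}+S_k-\db_{k-1}$. In either case
$\omega^*\ge\gamma_{k-1}-\Delta$. Hence there is a real $\lambda$ with
\[
\gamma_{k-1}\le\lambda\le\gamma_k,\qquad|\lambda-\omega^*|\le\Delta.
\]

\textbf{Part (b): completing the square.}
By the balance constraint and $c_j=1/\alpha_j$, every feasible point of
\eqref{prob} satisfies
\begin{align*}
J={}&\lambda p^c-\frac{\D\lambda^2}{2}
+\sum_{j\in N}(\gamma_j-\lambda)d^c_j\\
&+\sum_{j\in N}\Big(\frac{(p^M_j+\alpha_j\lambda)^2}{2\alpha_j}
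+\frac{(d^u_j-A_j\lambda)^2}{2A_j}\Big).
\end{align*}
The equilibrium minimizes the first sum, since $\gamma_j\le\lambda$ for the
loads that are on and $\gamma_j\ge\lambda$ for the others. The second sum
is always nonnegative, and at the equilibrium it equals
$\frac{\D}{2}(\omega^*-\lambda)^2\le\frac{\D}{2}\Delta^2=\epsilon$.
\hfill$\blacksquare$

\medskip
The two remaining proofs concern only the counterexamples.

\medskip
\emph{Proof of Proposition \ref{prop1}:}
Let $p^c$ lie in the $k$th interval of \eqref{exc}. Then
$\plo_k<p^c<\pup_k$, so Assumption \ref{tie} is vacuous by \eqref{inter}.
Choose $\omega^1_{k+1}$ strictly between $\omega^0_{k+1}$ and
$(p^c-S_k)/\D$.

Suppose that an equilibrium has $\sigma_k=0$. The loads $j<k$ are on,
because $p^c>\pup_j$. By Part (a) of the preceding proof, all the others
are off and $\omega^*=(p^c-S_k)/\D>\omega^1_{k+1}$. This contradicts
\eqref{flow0} for load $k+1$. So every equilibrium has $\sigma_k=1$.

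Write \eqref{net} as $\dot x=Kx+b+Q\sigma$ and fix $x(0)$. For any constant
$\sigma$, identity \eqref{energy} holds without its last sum, so $x$
converges and $\dot x$ decays exponentially, as in Part (c) of the proof of
Lemma \ref{lem}. Each column of $e^{Kt}Q$ is a difference of two such
derivatives, and is therefore integrable on $[0,\infty)$. If $x^0$ is the
trajectory for $\sigma\equiv0$, then
\[
x(t)=x^0(t)+\int_0^te^{K(t-s)}Q\sigma(s)\,ds
\]
is bounded by a constant that does not depend on the switching
signal.\footnote{In particular, the boundedness asserted in
\cite[Thms.~3, 4]{source} holds without either restriction.}
Choose $\omega^1_k>\omega^0_k$ above this constant, and start with
$\sigma_k=0$. Load $k$ never meets \eqref{on}, so the solution stays at
distance at least $1$ from every equilibrium.
\hfill$\blacksquare$

\medskip
\emph{Proof of Proposition \ref{prop2}:}
Take one bus with $M=A=\tau=\alpha=1$, $\db=c^d=2$, $\omega^0=1$,
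$\omega^1=1.04$ and $p^c=\plo=2$. Design Condition \ref{dc1} holds with
$\pup=\infty$, and Design Condition \ref{dc2} holds with $\pup=3$. The
dynamics are
\[
\dot\omega=2-2\sigma+p^M-\omega,\qquad\dot p^M=-p^M-\omega,
\]
and every equilibrium has $\omega\in\{0,1\}$.

By \eqref{flow1} the load may stay on arbitrarily long, and meanwhile
$(\omega,p^M)\to(0,0)$. By \eqref{off} it may switch off at any point near
$(0,0)$. With $\sigma=0$, the trajectory from $(0,0)$ has
$\omega(t)=1-e^{-t}(\cos t-\sin t)$, so $\omega(\pi)=1+e^{-\pi}>1.04$. By
continuity, switching off close enough to $(0,0)$ brings the frequency to
$\omega^1$, where the load switches on again. Repeating this gives a
solution with $\omega=1.04$ at arbitrarily late times.
\hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{zhao}
C.~Zhao, U.~Topcu, N.~Li, and S.~Low, ``Design and stability of load-side
primary frequency control in power systems,'' arXiv:1305.0585, 2013.

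\bibitem{secondary}
A.~Kasis, N.~Monshizadeh, and I.~Lestas, ``Secondary frequency control with
on-off load side participation in power networks,'' arXiv:1708.09351, 2017.

\bibitem{source}
A.~Kasis, N.~Monshizadeh, and I.~Lestas, ``Primary frequency regulation in
power grids with on-off loads: chattering, limit cycles and convergence to
optimality,'' arXiv:1908.08077, 2019.

\bibitem{goebel}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems:
Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{ktp}
A.~Kasis, S.~Timotheou, and M.~Polycarpou, ``Optimal secondary frequency
regulation with on-off loads in power networks,'' arXiv:2105.03158, 2021.

\bibitem{tao}
G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE
Trans. Automat. Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{farkas}
B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,''
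arXiv:1411.1611, 2014.

\bibitem{everett}
H.~Everett, ``Generalized Lagrange multiplier method for solving problems
of optimum allocation of resources,'' \emph{Operations Research}, vol.~11,
no.~3, pp.~399--417, 1963.

\end{thebibliography}

\end{document}
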